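# Online Model Selection for Reinforcement Learning at the Oracle Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a reinforcement learning agent that holds $M$ candidate models do nearly as well as one that is told the simplest correct model? General-purpose selection methods pay the square of the best learner's regret coefficient. We remove the square for value-function classes of bounded Bellman eluder dimension. With returns in $[0,1]$, our algorithm has regret $\widetilde{\mathcal O}(d^\star\sqrt{MHT})$ over $T$ episodes of length $H$, once $T$ exceeds a polynomial in $d^\star$, $M$ and $H$. Here $d^\star$ is the complexity of the simplest well-specified class. The result needs no prior, nesting, Bellman completeness or separation condition. For nested linear MDPs it attains the minimax rate without knowledge of the dimension.

## 1 Introduction

An agent that learns with function approximation must choose a model before it sees any data. A model that is too small can cause linear regret, and one that is too large wastes exploration. Online model selection asks for a meta learner that makes this choice during the interaction and competes with the best choice in hindsight [Agarwal et al., 2017; Foster et al., 2020].

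The main obstacle is a quadratic price. If the best base learner has regret $a\sqrt T$ and $a$ is unknown, corralling and regret balancing give bounds of order $a^2\sqrt T$. This cannot be improved for arbitrary base learners [Marinov and Zimmert, 2021]. Afshar et al. [2026] seek a linear dependence by drawing the environment from a known prior. They state a Bayesian bound of order $aM\sqrt T$, where $a$ is the worst coefficient of the best learner over the prior's support. They conjecture that $\sqrt M$ suffices, and they name reinforcement learning (RL) as a further target.

We obtain a bound of this conjectured form in RL, for each environment separately and without a prior. To avoid the black-box lower bound, we use the models themselves: small models serve to remove noise from the data collected for large ones. Our contributions are as follows.

- **Oracle-rate guarantee.** For any $M$ value-function classes, of which at least one is well specified, we prove regret $\widetilde{\mathcal O}(d^\star\sqrt{MHT})$ after a polynomial burn-in. None of the four exponents can be lowered.
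- **Base learners that learn or refute.** Given a guess $\lambda$ for $d^\star$ and a well-specified model of complexity $d$, our base learner either has leading regret $\widetilde{\mathcal O}(\sqrt{\lambda dHt})$ or proves that the guess is too small. This saving cancels the quadratic price.
- **Minimax regret in linear MDPs of unknown dimension.** With nested features and per-step rewards in $[0,1]$, the leading term is $\widetilde{\mathcal O}(p^\star\sqrt{H^3T})$, where $p^\star$ is the true dimension. To our knowledge, earlier $\sqrt T$ bounds without separation conditions were at least quadratic in $p^\star$.

## 2 Preliminaries

**Episodic reinforcement learning.** An environment is an MDP with horizon $H$, a fixed initial state $s_1$, an arbitrary state space and a finite action set. No bound depends on the number of states or actions. Rewards satisfy $r_h\in[0,1/H]$. We write $G_h=r_h+\dots+r_H$ and call $G=G_1$ the return.

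Let $V_h^\pi$, $V_h^\star$ and $Q_h^\star$ be the usual value functions. Put $J(\pi)=\mathbb E^\pi[G]$ and $V^\star=V_1^\star(s_1)$. A learner that plays $\pi_t$ in episode $t$ has

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(V^\star-J(\pi_t)\big).$$

**Average Bellman errors.** A *hypothesis* is a sequence $f=(f_1,\dots,f_H)$ of $[0,1]$-valued state-action functions, with $f_{H+1}=0$. It has a deterministic greedy policy $\pi_f$ and predicts the value $V^f=\max_a f_1(s_1,a)$. Define

$$\ell_h(f)=f_h(s_h,a_h)-r_h-\max_a f_{h+1}(s_{h+1},a),\qquad \mathcal E_h(f,\pi)=\mathbb E^\pi[\ell_h(f)].$$

Both depend on $f$ only through the pair $(f_h,f_{h+1})$. We have $\mathcal E_h(Q^\star,\pi)=0$ for every $\pi$. Telescoping gives the identity of Jiang et al. [2017],

$$V^f-J(\pi_f)=\sum_{h=1}^H\mathcal E_h(f,\pi_f).\tag{1}$$

## 3 Problem Setup

The meta learner receives $M$ models. Model $m$ consists of a finite set $\mathcal F^m$ of hypotheses and an integer $d_m\ge1$. For each $h$, the set $\{f_h:f\in\mathcal F^m\}$ has at most $e^{d_m}$ elements. Infinite classes enter through nets, as in Section 6.

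Let $\eta=1/(HT)$. A hypothesis $f$ is *accurate* if $\|f_h-Q_h^\star\|_\infty\le\eta$ for all $h$.

**Definition 3.1 (Bellman Eluder Dimension; Jin et al., 2021).** The dimension of $\mathcal F$ is the largest $n$ for which there are $h$, $\epsilon\ge\eta$, hypotheses $f^1,\dots,f^n\in\mathcal F$ and greedy policies $\pi_1,\dots,\pi_n$ of members of $\mathcal F$ such that

$$|\mathcal E_h(f^k,\pi_k)|>\epsilon\quad\text{and}\quad\sum_{i<k}\mathcal E_h(f^k,\pi_i)^2\le\epsilon^2\qquad\text{for all }k\le n.$$

**Definition 3.2 (Well-Specified Model).** Model $m$ is *well specified* if $\mathcal F^m$ contains an accurate hypothesis and has dimension at most $d_m$. We let $m^\star$ be a well-specified model with the smallest $d_m$, and put $d^\star=d_{m^\star}$.

> **Model Selection Objective.** Without knowing $m^\star$, achieve $\sqrt T$ regret with a coefficient that is linear in $d^\star$ and does not depend on the complexity of larger models.

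Lee et al. [2021] obtained $T^{2/3}$ regret for model selection in RL with function approximation. Regret balancing [Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020; Cutkosky et al., 2021; Dann et al., 2024] gives $\sqrt T$ regret at the quadratic price. Ghosh and Chowdhury [2022] match an oracle when misspecified classes are separated from the truth. For linear contextual bandits, Foster et al. [2019] exploit the fact that refuting a small model can be cheaper than learning a large one. We follow their plan of enlarging the model only after a refutation, but we use a different test.

## 4 Methodology & Algorithm

The regret of an optimistic learner scales as $\sqrt{d\beta t}$, where $d$ is the dimension and $\beta$ is the squared confidence radius. Usually both are of order $d_m$. We keep a guess $\lambda$ for $d^\star$ and reduce $\beta$ to $\widetilde{\mathcal O}(\lambda)$ for every model. Balancing against the reference coefficient $\lambda\sqrt H$ then costs

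$$\frac{\big(\sqrt{\lambda d^\star H}\big)^2}{\lambda\sqrt H}=d^\star\sqrt H .$$

Two devices make the smaller radius possible.

**Shared noise.** Along the trajectories of a nearly optimal policy $\pi$, the function $Q^\star$ is close to $V^\pi$. Regression on observed returns lets us discard the hypotheses that are not. The empirical Bellman errors of the remaining hypotheses then contain almost the same noise term. This is related to the reference functions of Zhang et al. [2020].

**Witnesses.** Hypotheses from models with $d_i\le\lambda$ act as *witnesses*. The median of their empirical Bellman errors estimates the common noise. We lengthen each batch by a random factor, so that an error of the median is exposed with probability roughly proportional to its square. Each exposure removes half of the witnesses. Hence the total weighted squared error is $\widetilde{\mathcal O}(\lambda)$ *even when the guess is wrong*, until the witnesses run out. This combines halving [Littlestone, 1988] with a randomized form of Levin's work investment strategy [see Goldreich, 2017].

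For a sufficiently large absolute constant $c$, set

$$L=\lceil c\ln(2MHT)\rceil,\qquad \kappa=\lfloor T^{1/18}\rfloor,\qquad \rho=\kappa^{-2}.$$

We discard every model with $d_mMHL^3>\kappa$ and let $D$ be the largest remaining $d_m$. All medians are lower medians. A *run* is one execution of Algorithm 1. After each run, the meta learner recomputes the benchmark

$$\underline v=\max_I\Big\{\text{average return in }I-\sqrt{L/|I|}\Big\},\tag{2}$$

where $I$ ranges over intervals of past episodes.

---

**Algorithm 1: Base learner $\mathcal B(m,\lambda)$**

Set $N=d_mHL^2$, $\beta=\lambda L^3$ and $n_0=256\beta\kappa^4$. Start with candidates $\mathcal C=\mathcal F^m$, scores $S_h(g)=0$, and witnesses $\mathcal W_h=\{(g_h,g_{h+1}):g\in\mathcal F^i,\ d_i\le\lambda\}$.

Repeat the following *epoch*. Halt when $\mathcal C$ is empty at the start of an epoch, or after $N$ epochs.

1. Choose $f\in\mathcal C$ maximizing $V^f$, and let $\pi=\pi_f$.
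2. *Trial.* Play $\pi$ until the first $n$ at which the sum of $V^f-G$ over these $n$ episodes is at least $2\sqrt{\beta n}$.
3. *Pilot.* Play $\pi$ for $\kappa^7$ more episodes. Write $\widehat{\mathbb E}$ for averages over them.
4. If $n<n_0$, the epoch is *short*. Set $v_h=1/H$ and $\widetilde{\mathcal E}_h(g)=\widehat{\mathbb E}[\ell_h(g)]$.
5. If $n\ge n_0$, the epoch is *long*.
   - (a) Halt if $\widehat{\mathbb E}[G]<\underline v-\rho$.
   - (b) For each stage-$h$ function $q$ of any remaining model, compute $\widehat{\mathbb E}[\Gamma_h(q)]$, where
     $$\Gamma_h(q)=\big(q(s_h,a_h)-G_h\big)^2+\big(\max_a q(s_h,a)-G_h\big)^2 .$$
     Reject $q$ if this exceeds the smallest stage-$h$ value by more than $10\rho$. Remove every candidate and witness with a rejected component.
   - (c) If some $\mathcal W_h$ is empty, stop and **refute** $\lambda$. Otherwise set $v_h=1/H+\max_{g\in\mathcal W_h}\widehat{\mathbb E}[\ell_h(g)^2]$.
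   - (d) *Burst.* Draw $B\in\{1,\dots,N\}$ with $\mathbb P(B\ge b)=1/b$. Play $\pi$ for $nB$ episodes, and let $\widehat{\mathcal E}_h(g)$ be the average of $\ell_h(g)$ over them. Put $\tau_h=\sqrt{Lv_h/(nB)}$.
   - (e) Let $\widehat u_h$ be the median of $\widehat{\mathcal E}_h$ over $\mathcal W_h$. Set $\widetilde{\mathcal E}_h(g)=\widehat{\mathcal E}_h(g)-\mathrm{clip}_{[-\tau_h,\tau_h]}(\widehat u_h)$. Remove from $\mathcal W_h$ every $g$ with $|\widehat{\mathcal E}_h(g)|>\tau_h$.
6. With $w_h=n/v_h$, add $w_h\widetilde{\mathcal E}_h(g)^2$ to $S_h(g)$ for each $g\in\mathcal C$ and each $h$. Remove the candidates with $\max_hS_h(g)>4\beta$.

---

**Algorithm 2: Meta learner** (stopped after $T$ episodes)

1. *Warm-up.* For each $m$, run $\mathcal B(m,1)$ until it halts or one of its trials has lasted $n_0$ episodes. Set $\lambda=1$.
2. For $K=1,2,4,\dots$ with $K\le T/M$, perform a *sweep*:
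   - Put $R=5L^3\lambda\sqrt{HK}+\kappa^8$.
   - For each $m$, run a fresh $\mathcal B(m,\lambda)$ for up to $\lfloor K\min\{1,\lambda/d_m\}\rfloor$ episodes. Interrupt it if the sum of $\underline v-G$ over its episodes exceeds $R$.
   - If a run refutes $\lambda$, double $\lambda$ and start a new sweep with the same $K$.
3. In each remaining episode, play the uniform mixture of the policies in an interval attaining (2).

---

## 5 Analysis

We state the assumptions and key lemmas, then outline the proof of the main theorem. Appendix A.1 contains the complete proofs.

### 5.1 Assumptions

1. **(Realizability)** At least one model is well specified. The others are arbitrary.
2. **(Burn-in)** $T\ge(d^\star MHL^3)^{18}$.

Model $m^\star$ is therefore not discarded, and $DMHL^3\le\kappa$.

### 5.2 Key Lemmas

Within a run, a subscript $k$ refers to epoch $k$. Let $u_{k,h}$ be the median of the true errors $\mathcal E_h(g,\pi_k)$ over the witnesses present at the start of the burst. Define

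$$y_{k,h}=\min\Big\{1,\frac{w_{k,h}u_{k,h}^2}{4L}\Big\},\qquad \ell_h^\pi=V_h^\pi(s_h)-r_h-V_{h+1}^\pi(s_{h+1}),$$

with $y_{k,h}=0$ in an epoch without a burst. We regard $B_1,\dots,B_N$ as independent variables that are revealed when used.

**Lemma 5.1 (Good Event).** *With probability at least $1-1/T$, the following hold for all $h$ and all hypotheses $g$ of the remaining models.*

- **(E1)** *Every interval $I$ of episodes has $|\sum_{I}(G-J(\pi))|\le\sqrt{L|I|}$.*
- **(E2)** *In every completed pilot, the averages of $G$, $\ell_h(g)$, $\ell_h(g)^2$ and $\Gamma_h(g_h)$ are within $\kappa^{-3}$ of their means.*
- **(E3)** *In every completed burst of length $t$, the average of $X$ is within $\sqrt{2x\,\mathbb E^\pi[X^2]/t}+3x/t$ of its mean, both for $(X,x)=(\ell_h^\pi,L/100)$ and for $(X,x)=(\ell_h(g)-\ell_h^\pi,DL)$.*
- **(E4)** *In every run, $\sum_{k\le N}(1+B_k)\le NL$, and for all $k$,*
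  $$\sum_{i\le k}y_{i,h}\le4\sum_{i\le k}\mathbf 1\{B_iy_{i,h}>1\}+L .$$

Call a run *regular* if $\lambda\le2d^\star$ and $\underline v\ge V^\star-\rho$ whenever it enters step 5. The next three lemmas concern regular runs on the good event. A witness is accurate if it comes from an accurate hypothesis.

**Lemma 5.2 (Shared Noise).** *Step 5 removes no accurate candidate or witness. In every completed long epoch, $\sum_hv_h\le4$, and there are numbers $\xi_h$ with $|\xi_h|\le\tau_h/2$ such that*

$$\big|\widehat{\mathcal E}_h(g)-\mathcal E_h(g,\pi)-\xi_h\big|\le\zeta_h:=\sqrt{\frac{v_h}{nN}}$$

*for every candidate and stage-$h$ witness $g$ that survives step 5(b).*

**Lemma 5.3 (Confidence Radius).** *If a candidate $g$ is scored in epochs $1,\dots,k$, then for every $h$,*

$$\sum_{i\le k}w_{i,h}\big(\widetilde{\mathcal E}_{i,h}(g)-\mathcal E_h(g,\pi_i)\big)^2\le\beta .$$

**Lemma 5.4 (Learn or Refute).**

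- *(a) If $\lambda\ge d^\star$, the run does not refute $\lambda$, whatever $m$ is.*
- *(b) If model $m$ is well specified, the learner stops of its own accord only by refuting. Every chosen $f$ has $V^f\ge V^\star-\eta$. For every $t$ up to the length of the run, its first $t$ episodes have regret at most $4L^3\sqrt{\lambda d_mHt}+\kappa^8$.*

**Theorem 5.5 (Oracle-Rate Guarantee).** *Under Assumptions 1 and 2, with probability at least $1-1/T$, Algorithm 2 satisfies*

$$\mathrm{Regret}_T\le200\,L^4\,d^\star\sqrt{MHT}.$$

*Without Assumption 2, the bound holds after adding $\min\{T,(d^\star MHL^3)^{18}\}$.*

*Proof sketch.* By Lemma 5.4(a), $\lambda$ never exceeds $2d^\star$. In a sweep without refutation, model $m^\star$ receives about $K\lambda/d^\star$ episodes. By Lemma 5.4(b), the benchmark is then within $\widetilde{\mathcal O}(d^\star\sqrt{H/K})$ of $V^\star$, apart from the burn-in term. The guess $\lambda$ has cancelled. The interruption rule limits each run in the next sweep to regret $\widetilde{\mathcal O}(d^\star\sqrt{HK})$. There are logarithmically many sweeps, each with at most $M$ runs and with $K\le T/M$.

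### 5.3 Understanding the Theoretical Guarantee

- **Complexity, horizon and episodes.** The factor $d^\star\sqrt{HT}$ is necessary up to logarithms even when $M=1$, as Section 6 shows. It is the worst-case rate for models of complexity $d^\star$. Particular models can admit faster rates, to which adaptation may be impossible [Zhu and Nowak, 2022].

- **Number of models.** The standard $\Omega(\sqrt{MT})$ lower bound for $M$-armed bandits uses $M$ instances [Auer et al., 2002]. Taking each as a singleton model, with $H=d_m=1$, shows that $\sqrt M$ is necessary.

- **The quadratic lower bound.** In the construction of Marinov and Zimmert [2021], the Bellman eluder dimension is exponential in the log-size of the class. Their bound therefore does not conflict with ours.

- **Bayesian regret.** Take any prior under which Assumption 1 holds almost surely. Integrating Theorem 5.5 bounds the Bayesian regret by $\widetilde{\mathcal O}(\mathbb E[d^\star]\sqrt{MHT})$ plus the expected burn-in term. The algorithm never uses the prior.

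## 6 Comparison with Learning a Known Linear Model

Suppose model $m$ specifies, for each $h$, a space $\Phi_h^m$ of bounded state-action functions with dimension at most $p_m$. Each model makes one of two standard claims.

1. *Linear Bellman completeness* [Zanette et al., 2020]. The Bellman optimality operator maps $\Phi_{h+1}^m$ into $\Phi_h^m$, where $\Phi^m_{H+1}=\{0\}$. This includes linear MDPs [Jin et al., 2020].
2. *Linear $Q^\star/V^\star$* [Du et al., 2021]. We have $Q_h^\star\in\Phi_h^m$ and $V_h^\star\in\Psi_h^m$, for given spaces $\Psi_h^m$ of dimension at most $p_m$.

**Theorem 6.1.** *Let per-step rewards lie in $[0,1]$, and let $p^\star$ be the smallest $p_m$ among models whose claim is true. There is an algorithm that, with probability at least $1-1/T$, has*

$$\mathrm{Regret}_T\le\widetilde{\mathcal O}\big(p^\star\sqrt{MH^3T}\big)+\mathrm{poly}(p^\star,M,H,\log T).$$

*If the feature spaces are nested and the environment is a linear MDP in those of dimension $p^\star$, then for any number of models one can achieve*

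$$\mathrm{Regret}_T\le\widetilde{\mathcal O}\big(p^\star\sqrt{H^3T}\big)+\mathrm{poly}(p^\star,H,\log T).$$

Zhou et al. [2021] show that every algorithm has expected regret $\Omega(p\sqrt{H^3T})$ on some $p$-dimensional linear MDP. This holds when $p$ and $H$ exceed absolute constants and $T$ exceeds a polynomial in them. Agarwal et al. [2023] and He et al. [2023] attain that rate for known $p$, also with additive polynomial terms. Thus knowing the dimension improves the leading minimax term by at most logarithmic factors.

## 7 Discussion and Future Work

The results are statistical. Like other methods based on average Bellman errors, the algorithm searches over entire hypothesis classes and is not computationally efficient. The burn-in polynomial is large, and we have not optimized it. An efficient version for linear MDPs with a small burn-in is a natural next problem.

We are not aware of an earlier $\widetilde{\mathcal O}(d\sqrt{HT})$ bound under Definition 3.2 alone, even for $M=1$. Jin et al. [2021] assume Bellman completeness for their $\sqrt T$ bound. Dong et al. [2020] use a different notion of Bellman rank and pay for the number of actions. Our theorem does not cover that notion or black-box base learners.

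## 8 Conclusion

For value-function classes of bounded Bellman eluder dimension, online model selection can have regret linear in the complexity of the simplest correct model. Until they are refuted, small models can reduce the estimation error of large ones, even when the small models are wrong. This reduction offsets the quadratic cost of regret balancing.

## A Appendix

### A.1 PROOFS

Throughout, $L$ exceeds any absolute constant we need. In a regular run,

$$DMHL^3\le\kappa,\qquad MNL\le\kappa,\qquad \beta H\le2\kappa,\qquad \sqrt{\beta/n_0}=\rho/16,\qquad \eta\le\rho/4 .$$

An accurate $g$ satisfies $|\mathcal E_h(g,\pi)|\le2\eta$ for all $h$ and $\pi$.

**Proof of Lemma 5.1.** Event (E1) follows from Azuma's inequality on each of at most $T^2$ intervals.

Given the past and its length, each pilot or burst is an i.i.d. sample. For this argument, imagine an interrupted batch completed with independent data. The variables in (E2) have range at most 4. By Hoeffding's inequality, each deviation has probability at most $2e^{-\kappa/8}\le2e^{-DL}$. The variables in (E3) lie in $[-2,2]$, so Bernstein's inequality gives failure probability at most $2e^{-x}$. There are at most $T$ batches, and at most $Me^{2D}$ pairs $(g_h,g_{h+1})$ per stage.

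For (E4), put $x=L/100$. We have $\mathbb E B\le1+\ln N$, and $e^z\le1+2z$ on $[0,1]$. Hence

$$\mathbb E\exp\Big(\sum_{k\le N}B_k/N\Big)\le e^{2(1+\ln N)} .$$

Except with probability $e^{-x}$, this gives $\sum_k(1+B_k)\le N(3+2\ln N+x)\le NL$.

Next fix $h$. The value $y=y_{k,h}$ is determined before $B_k$ is revealed. Let $I_k=\mathbf 1\{B_ky>1\}$, with conditional mean $P_k$. If $y>1/N$, then $P_k=1/(\lfloor1/y\rfloor+1)\ge y/2$. So in all cases $y\le2P_k+1/N$.

The process $\exp\sum_{i\le k}(P_i/2-I_i)$ is a nonnegative supermartingale. By Ville's inequality, except with probability $e^{-x}$, we have $\sum_{i\le k}P_i\le2\sum_{i\le k}I_i+2x$ for all $k$. Since $k\le N$ and $4x+1\le L$, this proves the second part of (E4).

At most $T$ runs play an episode. The total failure probability is $\mathcal O(MHT^2e^{-L/100})$, which is at most $1/T$ for large $c$. ∎

By (E1), $\underline v$ is at most the average value of the policies in an interval attaining (2). In particular, $\underline v\le V^\star$.

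**Proof of Lemma 5.2.** Suppose the epoch passes step 5(a). Regularity and (E2) give $V^\star-J(\pi)\le3\rho$.

*Distance to $V^\pi$.* Following $\pi$ until stage $h$ and then acting optimally earns at most $V^\star$. Therefore

$$\mathbb E^\pi\big[V_h^\star(s_h)-V_h^\pi(s_h)\big]\le3\rho .$$

Along a trajectory of $\pi$, we also have $V_h^\pi(s_h)\le Q_h^\star(s_h,a_h)\le V_h^\star(s_h)$. Define

$$A_h(q)=\mathbb E^\pi\Big[\big(q(s_h,a_h)-V_h^\pi(s_h)\big)^2+\big(\max_aq(s_h,a)-V_h^\pi(s_h)\big)^2\Big].$$

Both differences lie in $[-1,1]$, so their squares are at most their absolute values. An accurate $g$ thus has $A_h(g_h)\le2(3\rho+\eta)\le8\rho$.

The policy $\pi$ is deterministic and $\mathbb E^\pi[G_h\mid s_h]=V_h^\pi(s_h)$. Hence $\mathbb E^\pi\Gamma_h(q)-A_h(q)$ does not depend on $q$. By (E2), the empirical loss of an accurate component exceeds the minimum by at most $8\rho+2\kappa^{-3}\le10\rho$. It is therefore not rejected.

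An accurate component exists in model $m^\star$. Comparing with it, every unrejected $q$ has $A_h(q)\le20\rho$. So every surviving $g$ satisfies

$$\mathbb E^\pi\big[(\ell_h(g)-\ell_h^\pi)^2\big]\le80\rho.\tag{3}$$

*Variances.* Let $\sigma_h^2=\mathbb E^\pi[(\ell_h^\pi)^2]$. The variables $\ell_h^\pi$ are martingale differences with sum $J(\pi)-G$. Hence $\sum_h\sigma_h^2\le1$, which is the total-variance argument used by Azar et al. [2017]. From (3) and (E2),

$$\sigma_h^2\le2\big(v_h-1/H+\kappa^{-3}\big)+160\rho\le2v_h,$$

$$v_h\le1/H+\kappa^{-3}+2\sigma_h^2+160\rho\le2/H+2\sigma_h^2 .$$

Summing the second line gives $\sum_hv_h\le4$.

*The burst.* Let $\xi_h$ be the burst average of $\ell_h^\pi$. With $x=L/100$ and $t=nB\ge n_0$, we have $x/t\le1/H\le v_h$. Then (E3) gives $|\xi_h|\le5\sqrt{v_hx/t}=\tau_h/2$. By (3) and (E3),

$$\big|\widehat{\mathcal E}_h(g)-\mathcal E_h(g,\pi)-\xi_h\big|\le\sqrt{\frac{160\rho DL}{n}}+\frac{3DL}{n}\le\frac1{\sqrt{nHN}}\le\zeta_h .$$

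To check the middle inequality, multiply it by $\sqrt{nHN}$. The two terms become at most $\sqrt{160/L^3}$ and $3\kappa^{3/2}/\sqrt{n_0}$, and each is at most $1/2$.

Finally, $B\le N$ gives $\zeta_h\le\tau_h/4$, and $n,B\le T$ gives $2\eta\le\tau_h/4$. An accurate witness has $|\widehat{\mathcal E}_h(g)|\le2\eta+\tau_h/2+\zeta_h\le\tau_h$, so it survives step 5(e). ∎

**Proof of Lemma 5.3.** Fix $h$ and drop it from the notation. By (E2), a short epoch contributes at most $n_0H\kappa^{-6}\le512/\kappa\le1/N$.

In a long epoch, Lemma 5.2 shows that each witness's empirical error is within $\zeta$ of its true error plus $\xi$. The same holds for their medians:

$$|\widehat u-u-\xi|\le\zeta.\tag{4}$$

Since $|\xi|\le\tau/2$, clipping $\widehat u$ cannot increase its distance to $\xi$. After clipping, that distance is at most $3\tau/2$. Hence

$$\big|\widetilde{\mathcal E}(g)-\mathcal E(g,\pi)\big|\le\min\{2\tau,\ |u|+2\zeta\}.$$

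We have $w\tau^2=L/B\le L$ and $w\zeta^2=1/N$. The epoch therefore contributes at most

$$\min\{4L,\ 2wu^2+8/N\}\le8Ly+8/N.\tag{5}$$

If $By>1$, then $wu^2>4L/B$, that is, $|u|>2\tau$. By (4), $|\widehat u|>\tau$. Step 5(e) then removes at least half of the witnesses.

There are initially at most $Me^{2\lambda}$ witnesses, and a burst requires at least one. So $By>1$ holds in at most $1+\log_2(Me^{2\lambda})\le\lambda L$ completed epochs. This count does not require any witness to be accurate.

By (E4), $\sum_iy_i\le5\lambda L$. Summing (5) and the short-epoch bound over at most $N$ epochs gives $40\lambda L^2+8\le\beta$. ∎

The next lemma is a weighted form of the pigeonhole argument of Russo and Van Roy [2013].

**Lemma A.1.** *Let $\mathcal F$ have dimension at most $d$, and fix $h$ and $\gamma\ge4$. Let $f^k\in\mathcal F$, $\pi_k=\pi_{f^k}$ and $w_k\ge1$ satisfy $\sum_{i<k}w_i\mathcal E_h(f^k,\pi_i)^2\le\gamma$ for all $k$. With $e_k=|\mathcal E_h(f^k,\pi_k)|$,*

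$$\sum_k\min\{\gamma,w_ke_k^2\}\le24d\gamma\lceil\log_2(2/\eta)\rceil+\eta^2\sum_kw_k .$$

*Proof.* Indices with $e_k\le\eta$ contribute at most the last term. Since $e_k\le2$, the others fall into $\lceil\log_2(2/\eta)\rceil$ groups of the form $\epsilon<e_k\le2\epsilon$, with $\eta\le\epsilon<2$.

Fix a group and put $w_k'=\min\{w_k,\gamma/e_k^2\}\ge1$. List its indices in order, repeating $k$ exactly $\lfloor w_k'\rfloor$ times. For an entry with index $k$, the sum of $\mathcal E_h(f^k,\pi_i)^2$ over all earlier entries is at most $2\gamma$.

Take $\lfloor2\gamma/\epsilon^2\rfloor+1\le3\gamma/\epsilon^2$ buckets. Each successive entry can be placed in a bucket on which this sum is at most $\epsilon^2$. Every bucket is then a sequence as in Definition 3.1, so it has at most $d$ entries. Thus $\sum w_k'\le6d\gamma/\epsilon^2$, and the group contributes $\sum w_k'e_k^2\le24d\gamma$. ∎

**Proof of Lemma 5.4.** (a) If $\lambda\ge d^\star$, each $\mathcal W_h$ starts with an accurate witness. By Lemma 5.2, that witness is never removed.

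(b) *Optimism.* The trial lengths sum to at most $T$, so $\sum_kw_{k,h}\le HT$. An accurate candidate $g$ therefore has

$$\sum_kw_{k,h}\mathcal E_h(g,\pi_k)^2\le4\eta^2HT\le\beta .$$

By Lemma 5.3 and the triangle inequality, its scores never exceed $4\beta$. By Lemma 5.2, it also survives step 5. So $\mathcal C$ is never empty, and the hypothesis $f^k$ chosen in epoch $k$ has $V^{f^k}\ge V^\star-\eta$.

The scores of $f^k$ are at most $4\beta$ when it is chosen. The same triangle inequality gives

$$\sum_{i<k}w_{i,h}\mathcal E_h(f^k,\pi_i)^2\le9\beta.\tag{6}$$

*Trials.* Let $\Delta_k=V^{f^k}-J(\pi_k)$, and let $n_k$ be the number of trial episodes played in epoch $k$. The sum in step 2 is at most $2\sqrt{\beta n_k}+1$. By (E1),

$$\Delta_k\le4\sqrt{\beta/n_k},\qquad\text{and}\qquad\Delta_k\ge\sqrt{\beta/n_k}\ \text{ if the trial is completed.}\tag{7}$$

In a long epoch this gives $\Delta_k\le\rho/4$. Hence

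$$\widehat{\mathbb E}[G]\ge V^\star-\eta-\rho/4-\kappa^{-3}\ge\underline v-\rho,$$

and the learner does not halt in step 5(a).

*Number of epochs.* In a completed epoch, $\sum_hv_{k,h}\le4$. Also $n_k\ge\beta$, by (7) and $\Delta_k\le1$. So $w_{k,h}\ge1$. By (7), (1) and Cauchy–Schwarz,

$$\beta\le n_k\Delta_k^2\le4\sum_hw_{k,h}\mathcal E_h(f^k,\pi_k)^2 .$$

Each completed epoch therefore adds at least $\beta/4$ to

$$\sum_h\sum_k\min\big\{9\beta,\ w_{k,h}\mathcal E_h(f^k,\pi_k)^2\big\}.$$

By (6) and Lemma A.1, this double sum is at most $d_mH\beta L$. At most $4d_mHL<N$ epochs are completed, so the epoch limit is never reached.

*Regret.* The pilots, together with the optimism error of $\eta$ per episode, cost at most $N\kappa^7+1\le\kappa^8$. Let $t_k\le(1+B_k)n_k$ count the trial and burst episodes of epoch $k$ among the first $t$ episodes. By (7), Cauchy–Schwarz and (E4), the remaining regret is at most

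$$\sum_kt_k\Delta_k\le4\sum_k\sqrt{\beta(1+B_k)t_k}\le4\sqrt{\beta NLt}=4L^3\sqrt{\lambda d_mHt}.\qquad\blacksquare$$

**Proof of Theorem 5.5.** If Assumption 2 fails, the added term equals $T$ and there is nothing to prove. Otherwise, work on the good event.

*Warm-up.* These runs never enter step 5, so they are regular. They use at most $(\kappa/L)(n_0+\kappa^7)\le\kappa^8$ episodes in total. By Lemma 5.4(b), the run for $m^\star$ does not halt, so one of its trials lasts $n_0$ episodes. Taking $I$ to be that trial in (2) gives

$$\underline v\ge V^\star-\eta-3\sqrt{\beta/n_0}-\sqrt{L/n_0}\ge V^\star-\rho .$$

The benchmark never decreases. By Lemma 5.4(a) and induction over runs, every later run is regular and $\lambda\le2d^\star$ throughout.

*Accuracy of the benchmark.* Put

$$Z(K)=5L^3d^\star\sqrt{HK}+d^\star\kappa^8 .$$

In every sweep, $R\le2Z(K)$ and $d^\star R/\lambda\le Z(K)$.

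Consider a sweep completed without refutation. Model $m^\star$ is allotted $t=\lfloor K\min\{1,\lambda/d^\star\}\rfloor$ episodes, and $d^\star t\le\lambda K$. By Lemma 5.4(b) and (E1), every prefix of its run satisfies

$$\sum(V^\star-G)\le4L^3\lambda\sqrt{HK}+\kappa^8+\sqrt{LK}\le R .$$

Since $\underline v\le V^\star$, this run is not interrupted and plays all $t$ episodes. If $t\ge1$, then $t\ge K\lambda/(4d^\star)$. Taking $I$ to be this run in (2) gives

$$V^\star-\underline v\le\frac{2R}{t}\le\frac{8Z(K)}{K}.\tag{8}$$

If $t=0$, then $K<d^\star$ and $8Z(K)/K\ge1$, so the outer inequality in (8) still holds. Consequently $V^\star-\underline v\le16Z(K)/K$ during every sweep of size $K$. For $K=1$, this follows from the warm-up.

*Regret of the sweeps.* A run of length $t\le K$ has $\sum(\underline v-G)\le R+1$. By (E1), its regret is at most

$$t(V^\star-\underline v)+R+1+\sqrt{LK}\le16Z(K)+2R\le20Z(K).$$

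There are at most $1+\log_2T+\log_2(2d^\star)\le L$ sweeps, each with at most $M$ runs. Together they cost at most $20LM\,Z(T/M)$.

*Remaining episodes.* The last sweep has $K>T/(2M)$, and the mixture played afterwards has value at least $\underline v$. By (8), it costs at most $16M\,Z(T/M)$.

Adding the three contributions,

$$\mathrm{Regret}_T\le180L^4d^\star\sqrt{MHT}+(1+36LMd^\star)\kappa^8 .$$

The last term is at most $\kappa^9\le\sqrt T$. ∎

**Proof of Theorem 6.1.** Divide the rewards by $H$, which preserves both claims.

*The classes.* For each $m$ and $h$, take the $[0,1]$-valued functions $q\in\Phi_h^m$. For a model of the second type, also require $\max_aq(\cdot,a)\in\Psi_h^m$. Choose a maximal $\eta$-separated subset in the supremum norm. By the volume bound, it has at most $(1+2/\eta)^{p_m}$ elements. Let $\mathcal F^m$ be the product of these sets over $h$.

Suppose the claim of model $m$ is true. Then $Q_h^\star$ belongs to the set being covered; for the first type this follows by backward induction. So $\mathcal F^m$ contains an accurate hypothesis.

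*The dimension.* The functions $\pi\mapsto\mathcal E_h(f,\pi)$, for $f\in\mathcal F^m$, lie in a space of bounded functions of dimension $r\le2p_m$. For the first type, they are expectations of members of $\Phi_h^m$. For the second type, use

$$\mathcal E_h(f,\pi)=\mathbb E^\pi\Big[(f_h-Q_h^\star)(s_h,a_h)-\big(\max_af_{h+1}(s_{h+1},a)-V_{h+1}^\star(s_{h+1})\big)\Big].$$

We may assume $r\ge1$. An Auerbach basis for the supremum norm gives $\mathcal E_h(f,\pi)=\langle\theta_f,x_\pi\rangle$, with $\|\theta_f\|_2^2\le4r$ and $\|x_\pi\|_2^2\le r$.

For a sequence of length $n$ as in Definition 3.1, let

$$\Lambda_k=\frac{\epsilon^2}{4r}I+\sum_{i<k}x_{\pi_i}x_{\pi_i}^\top .$$

Then $\|\theta_{f^k}\|_{\Lambda_k}^2\le2\epsilon^2$, so $\|x_{\pi_k}\|_{\Lambda_k^{-1}}^2>1/2$ by Cauchy–Schwarz. Comparing determinant and trace gives

$$(3/2)^n\le\frac{\det\Lambda_{n+1}}{\det\Lambda_1}\le\Big(1+\frac{4rn}{\eta^2}\Big)^r .$$

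Thus $n=\mathcal O(r\ln(2r/\eta))$. The model is well specified with $d_m=\lceil Cp_m\ln(2p_mHT)\rceil$, for an absolute constant $C$. Apply Theorem 5.5 and multiply by $H$.

*Nested features.* A linear MDP remains linear when its feature space grows. We may discard dimensions above $T$, since the bound is trivial if $p^\star>T$. From each dyadic range of dimensions, keep only the largest feature space. This leaves $\mathcal O(\log T)$ models, and one of them is correct with dimension at most $2p^\star$. The first bound now gives the second. ∎

### A.2 REMARKS ABOUT ASSUMPTIONS

1. **(Initial state)** An unknown i.i.d. initial state can be handled by adding a dummy first stage, with values on a grid of spacing $\eta$. This adds $\mathcal O(\log(HT))$ to each $d_m$. Bellman errors at that stage do not depend on the policy, so its dimension is at most one. Adversarial initial states are not covered.
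2. **(Declared complexities)** The numbers $d_m$ are inputs. The dimension bound is used only for $m^\star$. Every other model may fail to contain $Q^\star$, exceed its declared Bellman eluder dimension, or both.
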